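\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\begin{document}

\title{Deterministic Polynomial-Time Certification of\\
Rare End-to-End Delays in Tandem Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end delay guarantees usually rest on a union bound, which can become arbitrarily loose on long routes, or on the joint state of all queues, which grows exponentially. We show that, for rare delay violations, the joint state of logarithmically many consecutive hops is enough. We consider $H$ heterogeneous store-and-forward hops with a Markov source, packets that keep their lengths, and independent Markov links that change state once per packet. Times are bounded integers, transition probabilities and stability margins are bounded below, and every transmission law gives its largest value a probability bounded below and at most one half. Restricting the union bound to paths that are longest within windows of order $k$ yields a monotone hierarchy of bounds. We prove that its error decays exponentially in $k$. Consequently, for each fixed $\eta>0$, a deterministic algorithm polynomial in $H$, the deadline, and $1/\varepsilon$ returns an upper bound on the stationary packet delay violation probability. The bound is always valid, and it is within a factor $1+\varepsilon$ whenever that probability is at most $e^{-\eta H}$. The degree of the polynomial depends on $\eta$ and the model constants. For reliability targets in this range, the certified deadline exceeds the true quantile by at most a constant independent of $H$. An example shows that the hierarchy needs windows of order $\log H$.
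\end{abstract}

\section{Introduction}

Provisioning a multi-hop route for statistical quality of service requires an upper bound on the end-to-end delay violation probability (DVP). Stochastic network calculus obtains one by combining a union bound with moment generating functions~\cite{chang,fidler}. Martingale arguments sharpen this calculation at a selected server~\cite{bouillard}. Large-deviation theory identifies the decay rate in a fixed network as the deadline grows~\cite{ganesh,lelarge}. Ciucu and Mehri~\cite{ciucu} derive polynomial-exponential bounds from an integral inequality for a joint distribution with one coordinate per queue. These results do not offer a prescribed relative error at a cost that scales with route length.

Fan, Li, Wu, Huang, and Zhang~\cite{fan} recently made the conservatism of a single-hop bound adjustable. They complete a valid workload bound to a supersolution and iterate the exact queue dynamics, obtaining valid bounds that decrease to the packet DVP. They leave open the extension to store-and-forward tandems, where packet order must be kept without an intractable joint state. The main obstacle is cost. The vector of queue contents and link states takes exponentially many values in the number $H$ of hops, so even one exact refinement step is expensive.

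Randomization offers a different kind of answer. Importance sampling estimates rare overflow probabilities in fixed networks~\cite{dupuis}. Randomized counting schemes for automata and acyclic networks handle unions over exponentially many paths in polynomial time, whether or not the event is rare~\cite{meel,feng,traces}. Their conclusions hold with high probability. We seek a bound that holds with certainty, as in network calculus and in~\cite{fan}.

To obtain one, we refine the union bound itself. The delay is a maximum over lattice paths. At level $k$ we count a late path only if it is the longest path within each of a sequence of overlapping windows of $2k$ steps. The expected count bounds the finite-horizon DVP and decreases as the windows double. It can be evaluated exactly while storing the state of at most $3k+1$ consecutive hops.

Our main result, Theorem~\ref{thm:main}, is that $k=O(\log(2(H+d)/\varepsilon))$ gives relative error $\varepsilon$ at deadline $d$ whenever the stationary DVP is at most $e^{-\eta H}$. Here $\eta>0$ is fixed but may be arbitrarily small. The resulting algorithm is deterministic and polynomial in $H$, $d$, and $1/\varepsilon$. The model allows different hops, Markov-modulated traffic and links, and packet lengths that persist along the route. It requires bounded integer times, uniformly positive transition probabilities and stability margins, and a nondegeneracy condition on transmission times. Link states advance once per packet. To our knowledge, no deterministic guarantee of this kind was available even for general independent transmission times.

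Several ingredients have precedents. Counting local maxima to improve a union bound is used for random fields~\cite{taylor}, and finite-memory relaxations are classical for self-avoiding walks~\cite{fisher}. Penalizing two disjoint long connections is central to Ornstein--Zernike theory~\cite{campanino}. Our Lemma~\ref{lem:gap} uses a finite-size criterion of the type introduced by Comets and Vargas~\cite{comets}. It also uses rare favorable patches of logarithmic size, as Junk and Lacoin~\cite{junk} do for directed polymers. We need an estimate that is uniform over all inhomogeneous arrays of weights. This uniformity lets us condition on the traffic and link states.

Section~\ref{sec:model} specifies the tandem and the objective. Section~\ref{sec:hierarchy} constructs and evaluates the hierarchy, and Section~\ref{sec:error} bounds its error. Section~\ref{sec:certify} derives the stationary guarantees and the lower bound on window size, with two model-specific estimates proved in the appendices. Section~\ref{sec:conclusion} discusses limitations.

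\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Store-and-Forward Tandem}

Packets $i\in\mathbb Z$ traverse hops $1,\ldots,H$. Every hop is a work-conserving first-in--first-out queue with an unbounded buffer, and forwards a packet after transmitting it completely.

Let $Z_i$ be the source state of packet $i$, and let $J_{i,h}$ be the state of link $h$ for that packet. The sequences $(Z_i)_i,(J_{i,1})_i,\ldots,(J_{i,H})_i$ are independent stationary finite Markov chains. Fix an integer $M\geq1$ and $\kappa\in(0,1/2]$. The arrival times satisfy
\[
 T_i-T_{i-1}=g(Z_i)\in\{0,\ldots,M\},
\]
so zero gaps produce batches. Given all states, the transmission times $\sigma_{i,h}$ are independent with laws $\mu_h(\cdot\mid Z_i,J_{i,h})$. The source state may include the packet length, which then affects every hop.

\begin{definition}[Regular Law]
A law on $\{0,\ldots,M\}$ is \emph{regular} if its largest support point has probability in $[\kappa,1/2]$.
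\end{definition}

We assume the following.
\begin{itemize}
\item[(A1)] Every law $\mu_h(\cdot\mid z,j)$ is regular.
\item[(A2)] Every entry of every transition matrix is at least $\kappa$.
\item[(A3)] $\EE[\sigma_{i,h}]\leq\EE[g(Z_i)]-\kappa$ for every $h$.
\end{itemize}
By (A2), each chain has at most $1/\kappa$ states, all with stationary probability at least $\kappa$. Constants below may depend on $M$ and $\kappa$. They never depend on $H$ or on the particular laws.

\subsection{Problem Formulation}

The completion times obey
\begin{equation}
 C_{i,0}=T_i,\qquad
 C_{i,h}=\max\{C_{i-1,h},C_{i,h-1}\}+\sigma_{i,h}.
 \label{eq:recursion}
\end{equation}
Tag a packet. Let $D_N$ be its end-to-end delay when only it and its $N-1$ predecessors are offered to an empty network. By \eqref{eq:recursion}, $D_N$ increases with $N$ to the stationary delay $D$. For integers $d\geq0$, put
\[
 p_N(d)=\PP(D_N>d),\qquad p(d)=\PP(D>d).
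\]
Stationarity here is in the packet index. Thus $p(d)$ is the packet-Palm DVP and equals the long-run fraction of late packets~\cite{baccelli}.

Given rational model parameters and $\varepsilon\in(0,1]$, we want to compute deterministically a number $U(d)$ with
\[
 p(d)\leq U(d)\leq(1+\varepsilon)p(d),
\]
at a cost polynomial in $H$, $d$, and $1/\varepsilon$. We require the first inequality at every deadline, and the second whenever $p(d)\leq e^{-\eta H}$ for a fixed $\eta>0$.

\section{Path Representation and Window Refinement}
\label{sec:hierarchy}

\subsection{Exact Path Representation}

Number the offered packets $1,\ldots,N$ and set $T_1=0$. Give the site $(i,h)$, in column $i$ and row $h$, the weight
\[
 \omega_{i,0}=g(Z_i),\qquad
 \omega_{i,h}=\sigma_{i,h}\quad(1\leq h\leq H).
\]
A \emph{path} takes steps $\mathbf e_1=(1,0)$ and $\mathbf e_2=(0,1)$. Its weight is the sum over its sites, excluding the first. For $u\leq v$ coordinatewise, $[u,v]$ is the box with these corners, its \emph{length} is $|v-u|_1$, and $L(u,v)$ is the largest weight of a path from $u$ to $v$.

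Let $o=(1,0)$, $f=(N,H)$, and $n=N+H-1$. Unrolling \eqref{eq:recursion} gives the standard last-passage formula~\cite{glynn}
\begin{equation}
 D_N=L(o,f)-T_N.
 \label{eq:lpp}
\end{equation}
The \emph{score} of a path from $o$ to $f$ is its weight minus $T_N$. The path is \emph{late} if its score exceeds $d$. We write $\pi_t$ for the site of $\pi$ after $t$ steps and $\pi[s,t]$ for a subpath.

To break ties, trace back from $v$. At a site $x\ne u$, move to the predecessor $x'\in[u,v]$ with the larger $L(u,x')$, choosing $x-\mathbf e_1$ in a tie. Call the resulting path $\Gamma(u,v)$ the \emph{geodesic}. Among maximizing paths, it is lexicographically first when the steps are read backward and horizontal steps are preferred. Hence every subpath of a geodesic is a geodesic: otherwise, replacing that subpath would increase the weight or improve the order.

A \emph{chain} is a sequence $u=x_0\leq\cdots\leq x_r=v$, and its \emph{pieces} are the boxes $[x_{j-1},x_j]$. We have
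\begin{equation}
 \sum_{j=1}^r L(x_{j-1},x_j)\leq L(u,v),
 \label{eq:chain}
\end{equation}
with equality if $\Gamma(u,v)$ visits every $x_j$. The summands depend on disjoint sets of sites.

\subsection{Monotone Window Refinement}

\begin{definition}[Admissible Path]
For $k\in\{1,2,4,\ldots\}$, a path $\pi$ from $o$ to $f$ is \emph{$k$-admissible} if $\pi[jk,\min\{(j+2)k,n\}]$ is a geodesic for every integer $j$ with $0\leq jk<n$. Every path is $0$-admissible.
\end{definition}

For a fixed horizon $N$, define
\begin{equation}
 B_k(d)=\sum_{\pi:o\to f}\PP(\pi\text{ is late and $k$-admissible}).
 \label{eq:hierarchy}
\end{equation}
The initial level $B_0$ is the ordinary union bound over paths.

\begin{proposition}[Monotone Window Refinement]
\label{prop:monotone}
We have $B_0(d)\geq B_1(d)\geq B_2(d)\geq B_4(d)\geq\cdots\geq p_N(d)$, and $B_k(d)=p_N(d)$ when $2k\geq n$.
\end{proposition}

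\begin{proof}
Each subpath of at most $k$ steps lies in a level-$k$ window. In particular, each level-$k$ window lies in a level-$2k$ window, so $2k$-admissibility implies $k$-admissibility. The path $\Gamma(o,f)$ is always admissible, and by \eqref{eq:lpp} it is late exactly when $D_N>d$. It is the only admissible path when $2k\geq n$.
\end{proof}

\subsection{Evaluation with a Local State}

\begin{proposition}[Exact Evaluation]
\label{prop:compute}
Under (A1) and (A2), $B_k(d)$, $k\geq1$, can be computed exactly in $n^{O(1)}e^{O(k)}$ arithmetic operations. The numbers involved have bit length polynomial in $n$ and the input length.
\end{proposition}

\begin{proof}
We describe a scan that guesses a path and generates only the weights needed to test it. Write $v_j=\pi_{\min\{jk,n\}}$, $v_{-1}=v_0$, and $R_j=[v_j,v_{j+2}]$. Scan the columns from left to right, each from bottom to top. Phase $j$ consists of the sites scanned after $v_j$, up to and including $v_{j+1}$. Apart from $v_{j+1}$, these sites belong to no window box other than $R_{j-1}$ and $R_j$.

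At the start of phase $j$, guess the steps of $\pi$ up to $v_{j+2}$ that are not yet known, and forget those before $v_{j-1}$. The state of the scan comprises:
\begin{enumerate}
\item the scan position, the phase, the site $v_{j-1}$, and at most $3k$ steps of $\pi$;
\item the current source state, and the last generated link state, if any, in each of the at most $3k+1$ rows of $R_{j-1}\cup R_j$;
\item for $l=j-1,j$, the value $L(v_l,x)$ at the last scanned site $x$ in each row of $R_l$;
\item the accumulated score, an integer in $[-Mn,Mn]$.
\end{enumerate}

On entering column $i$, generate $Z_i$ and, if $i\geq2$, subtract $g(Z_i)$ from the score. At a site of $R_{j-1}\cup R_j$ above row $0$, generate its link state and transmission time. The generated sites in a row are consecutive, because the window boxes meeting that row have consecutive indices and overlapping column ranges. Using the stationary law at the first such site and the transition matrix afterward therefore gives the correct joint law.

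The recursion $L(v_l,x)=\omega_x+\max_{x'}L(v_l,x')$, over predecessors $x'\in R_l$, updates item 3. When $x\neq o$ lies on $\pi$, add its weight to the score. Discard the run if the predecessor of $x$ on $\pi$ differs from the one chosen by backtracking in either window. For each path, the surviving runs with final score above $d$ have total probability equal to its term in \eqref{eq:hierarchy}.

Since weights are nonnegative, $L(v_l,\cdot)$ is nondecreasing up each column. For each box, item 3 thus consists of two nondecreasing lists, one from the current column and one from the preceding column. Each has at most $2k+1$ entries in $\{0,\ldots,2kM\}$, and so has at most $2^{2k(M+1)+2}$ possible values. There are therefore $n^{O(1)}e^{O(k)}$ states and transitions. A forward recursion that adds the masses of runs in the same state computes \eqref{eq:hierarchy}.

Finally, let $Q$ be a common denominator of the input and stationary probabilities. Every mass is at most $2^n$ and is an integer multiple of $Q^{-3N(H+1)}$.
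\end{proof}

\section{Exponential Decay of the Refinement Error}
\label{sec:error}

An admissible path other than $\Gamma(o,f)$ must contain a long stretch with a disjoint competitor of at least the same weight. We will show that such stretches contribute little. The first step is to show that a box can exceed its usual weight at an arbitrarily small exponential cost per unit of excess.

\subsection{Strict Growth of Exponential Moments}

In this subsection, the sites of $\mathbb Z^2$ carry independent weights with arbitrary regular laws. For a box $\rho=[u,v]$ and $t>0$, write $L_\rho=L(u,v)$ and
\[
 a_t(\rho)=t^{-1}\log\EE[e^{tL_\rho}].
\]
This is nondecreasing in $t$ by Jensen's inequality. For a chain $\xi$ from $u$ to $v$, let $a_t(\xi)$ be the sum of $a_t$ over its pieces. A family $\mathcal S$ of such chains \emph{covers} $\rho$ if every path from $u$ to $v$ visits all points of some member. By \eqref{eq:chain} and independence, for every chain $\xi$ and covering family $\mathcal S$,
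\begin{equation}
 a_t(\rho)\geq a_t(\xi),\qquad
 e^{ta_t(\rho)}\leq\sum_{\xi'\in\mathcal S}e^{ta_t(\xi')}.
 \label{eq:cover}
\end{equation}
If $\rho$ has length $\ell$, then $L_\rho$ takes values in $\{0,\ldots,M\ell\}$. Hence
\begin{equation}
 \max_{0\leq y\leq M\ell}e^{ty}\PP(L_\rho\geq y)
 \geq\frac{e^{ta_t(\rho)}}{M\ell+1},
 \label{eq:level}
\end{equation}
where the maximum is over integers.

\begin{lemma}[Uniform Gap at Every Exponent]
\label{lem:gap}
For every $\theta>0$ there are $\alpha\in(0,\theta)$, $c>0$, and $\ell_0$, depending only on $\theta,M,\kappa$, such that
\[
 a_\theta(\rho)-a_\alpha(\rho)\geq c\ell
\]
for every array of independent regular weights and every box $\rho$ of length $\ell\geq\ell_0$.
\end{lemma}

\begin{proof}
Call $\theta$ \emph{good} if the assertion holds for it. Any number above a good one is good. It suffices to find one good value and to show that $0.9\theta$ is good whenever $\theta$ is.

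\emph{Step 1: Large exponents.}
Let $L^*$ be the value of $L_\rho$ when every weight takes its largest value. Requiring this along one maximizing path gives
\[
 a_\theta(\rho)\geq L^*-\ell\,\theta^{-1}\log(1/\kappa).
\]
Give a site the auxiliary weight $0$ if it takes its largest value, and $-1$ otherwise. Let $Y$ denote maximal path weight in this auxiliary array. Then $L_\rho\leq L^*+Y(u,v)$.

For the three sites $x'$ two steps ahead of a site $x$, the probabilities of $Y(x,x')=0$ are at most $1/4$, $3/8$, and $1/4$. With $\alpha=\log48$,
\begin{equation}
 \sum_{x'}\EE[e^{\alpha Y(x,x')}]\leq\frac78+3e^{-\alpha}=\frac{15}{16}.
 \label{eq:twostep}
\end{equation}
Cutting paths at every second step, as in \eqref{eq:cover}, yields
\[
 a_\alpha(\rho)\leq L^*-\lfloor\ell/2\rfloor\alpha^{-1}\log(16/15).
\]
Thus every sufficiently large $\theta$ is good.

\emph{Step 2: A finite-size criterion.}
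Suppose that $0<\alpha<\gamma$ and that, for some $\Lambda$, all boxes of length $\Lambda$ in all regular arrays satisfy
\begin{equation}
 \alpha(a_\gamma-a_\alpha)\geq\log(\Lambda+1)+1.
 \label{eq:criterion}
\end{equation}
Take a box $\rho$ of length $\ell$ and put $r=\lfloor\ell/\Lambda\rfloor$. Cutting paths every $\Lambda$ steps gives a covering family of at most $(\Lambda+1)^r$ chains. By \eqref{eq:cover}, one of them has $a_\alpha(\xi)\geq a_\alpha(\rho)-r\alpha^{-1}\log(\Lambda+1)$. Applying \eqref{eq:criterion} to its $r$ full pieces gives
\[
 a_\gamma(\rho)\geq a_\gamma(\xi)\geq a_\alpha(\rho)+r/\alpha.
\]
Hence $\gamma$ is good.

Now let $\theta$ be good, with constants $\alpha_0$ and $c_0$. Set
\[
 \alpha=0.7\theta,\qquad\beta=0.8\theta,\qquad\gamma=0.9\theta.
\]
We verify \eqref{eq:criterion} for large multiples $\Lambda$ of $6$. All asymptotic estimates below are as $\Lambda\to\infty$, uniformly in the array and the box.

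\emph{Step 3: Short rare patterns.}
Put $m=\lceil\sqrt{\log\Lambda}\rceil$ and call a box of length $m$ a \emph{cell}. For each cell $\zeta$, let $y_\zeta$ attain the maximum in \eqref{eq:level} at $t=\theta$, and put $q_\zeta=\PP(L_\zeta\geq y_\zeta)$. Comparison with $y=0$ gives $q_\zeta\geq e^{-\theta Mm}$. Since $\theta$ is good, \eqref{eq:level} gives $y_\zeta\geq a_{\alpha_0}(\zeta)+c_0m/2$ for large $\Lambda$. Chernoff's inequality then yields
\begin{equation}
 e^{-\theta Mm}\leq q_\zeta\leq e^{-\alpha_0c_0m/2}.
 \label{eq:cell}
\end{equation}

A \emph{marker} is a chain of cells stopped as soon as the product of their $q_\zeta$ is at most $\Lambda^{-2}$. This definition involves only the laws of the weights. By \eqref{eq:cell}, a marker has $O(m)$ cells, so its length is at most some integer $b=O(\log\Lambda)$. At most $(m+1)^{O(m)}=\Lambda^{o(1)}$ markers start at a given site.

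A marker is \emph{active} if $L_\zeta\geq y_\zeta$ in each of its cells. This has probability $\prod_\zeta q_\zeta$, which lies in $[\Lambda^{-2-o(1)},\Lambda^{-2}]$ by \eqref{eq:cell}. Using \eqref{eq:level} and $a_\theta\geq a_\alpha$, we obtain
\begin{equation}
\begin{aligned}
 \EE\bigl[e^{\beta\sum_\zeta L_\zeta}\mathbf1_{\{\text{active}\}}\bigr]
 &\geq\prod_\zeta\bigl(e^{\theta y_\zeta}q_\zeta\bigr)^{4/5}q_\zeta^{1/5}\\
 &\geq\Lambda^{-2/5-o(1)}e^{\beta\sum_\zeta a_\alpha(\zeta)}.
\end{aligned}
\label{eq:marker}
\end{equation}

Fix a box $\rho=[u,v]$ of length $\Lambda$, and let $X$ count the active markers starting in it. Number the markers at each site. Group them by this number and by the coordinates of their starting site modulo $b+1$. There are $\Lambda^{o(1)}$ groups. Within a group, activity gives at most $\Lambda^2$ independent indicators, each with mean at most $\Lambda^{-2}$. Their sum $S$ has $\EE[e^S]\leq e^{e-1}$. Minkowski's inequality therefore gives
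\begin{equation}
 \EE[X^{27}]\leq\Lambda^{o(1)}.
 \label{eq:few}
\end{equation}

\emph{Step 4: Placing three markers.}
Choose integers $\mathbf t=(t_1,t_2,t_3)$ with
\[
 (j-1)\Lambda/3<t_j\leq(j-1)\Lambda/3+\Lambda/6.
\]
There are $(\Lambda/6)^3$ choices. Let $\mathcal S_{\mathbf t}$ consist of the chains from $u$ to $v$ formed by three markers starting at distances $t_1,t_2,t_3$ from $u$, together with the four pieces before, between, and after them. For $b<\Lambda/6$, this family covers $\rho$. Indeed, cut a given path into cells after step $t_j$ until they form a marker.

Since $|\mathcal S_{\mathbf t}|\leq\Lambda^{3+o(1)}$ and $\beta/\alpha=8/7$, the power-mean inequality and \eqref{eq:cover} give
\begin{equation}
 \sum_{\xi\in\mathcal S_{\mathbf t}}e^{\beta a_\alpha(\xi)}
 \geq|\mathcal S_{\mathbf t}|^{-1/7}
 \Bigl(\sum_{\xi\in\mathcal S_{\mathbf t}}e^{\alpha a_\alpha(\xi)}\Bigr)^{8/7}
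 \geq\Lambda^{-3/7-o(1)}e^{\beta a_\alpha(\rho)}.
 \label{eq:power}
\end{equation}

A pair $(\mathbf t,\xi)$ is determined by its three markers, so at most $X^3$ pairs have all three active. Bound $L_\rho$ below by \eqref{eq:chain} and factor the expectation over the pieces. Apply \eqref{eq:marker} to the markers and $a_\beta\geq a_\alpha$ to the other pieces. With \eqref{eq:power}, this yields
\[
\begin{aligned}
 \EE[e^{\beta L_\rho}X^3]
 &\geq\Lambda^{-6/5-o(1)}\sum_{\mathbf t}\sum_{\xi\in\mathcal S_{\mathbf t}}e^{\beta a_\alpha(\xi)}\\
 &\geq\Lambda^{3-3/7-6/5-o(1)}e^{\beta a_\alpha(\rho)}
 =\Lambda^{48/35-o(1)}e^{\beta a_\alpha(\rho)}.
\end{aligned}
\]
On the other hand, H\"older's inequality with exponents $9/8$ and $9$, together with \eqref{eq:few}, gives
\[
 \EE[e^{\beta L_\rho}X^3]\leq\Lambda^{o(1)}e^{\beta a_\gamma(\rho)}.
\]
Taking logarithms and multiplying by $\alpha/\beta=7/8$, we find
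\[
 \alpha\bigl(a_\gamma(\rho)-a_\alpha(\rho)\bigr)\geq(6/5-o(1))\log\Lambda.
\]
This proves \eqref{eq:criterion} for large $\Lambda$.
\end{proof}

\subsection{Tail Comparison for Disjoint Paths}

Return to the tandem grid. For now, let row $0$ have fixed nonnegative integer weights, and let all other weights be independent and regular. Suppose that $v$ exceeds $u$ in both coordinates. Among all pairs of paths from $u$ to $v$ that meet only at their endpoints, maximize the smaller of the two weights. Call the result $K(u,v)$.

We use the van den Berg--Kesten--Reimer inequality~\cite{bk,reimer}. For finitely many independent finite-valued variables, it states that $\PP(E\circ F)\leq\PP(E)\PP(F)$. Here $E\circ F$ is the event that the values on two disjoint sets of variables force $E$ and $F$, respectively.

\begin{lemma}[Cost of a Disjoint Competitor]
\label{lem:bubble}
For every $\theta>0$ there are $c>0$ and $\ell_0$, depending only on $\theta,M,\kappa$, with the following property. If $[u,v]$ has length $\ell\geq\ell_0$, there is an integer $s\geq0$ such that, for all integers $y$,
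\begin{equation}
 \PP(K(u,v)>y)\leq e^{-c\ell}
 \Bigl[\PP(L(u,v)>y)+e^{\theta s}\PP(L(u,v)>y+s)\Bigr].
 \label{eq:bubble}
\end{equation}
\end{lemma}

\begin{proof}
Set $K^\circ=K(u,v)-\omega_v$ and $L^\circ=L(u,v)-\omega_v$. Both are independent of $\omega_v$, so it suffices to prove \eqref{eq:bubble} for them.

Of two paths meeting only at $u$ and $v$, the upper one visits $u+\mathbf e_2$ and $v-\mathbf e_1$. The box $\rho=[u+\mathbf e_2,v-\mathbf e_1]$ has length $\ell-2$ and avoids row $0$. If $K^\circ>y$, the upper path forces $L_\rho>y-M$ and the lower path forces $L^\circ>y$, using disjoint sites. Hence
\begin{equation}
 \PP(K^\circ>y)\leq\PP(L_\rho>y-M)\,\PP(L^\circ>y).
 \label{eq:bk}
\end{equation}

Take $\alpha$ and $c_0$ from Lemma~\ref{lem:gap}. Put $c=\alpha c_0/3$ and $w=\lfloor(a_\alpha(\rho)+a_\theta(\rho))/2\rfloor$. For large $\ell$, both $w-M-a_\alpha(\rho)$ and $a_\theta(\rho)-w$ are at least $c_0\ell/3$. Chernoff's inequality gives $\PP(L_\rho>w-M)\leq e^{-c\ell}$. Thus \eqref{eq:bk} proves the claim for $y\geq w$.

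Let $w+s$ attain the maximum in \eqref{eq:level} at $t=\theta$. Since $\theta>\alpha$, for large $\ell$ we have
\[
 e^{\theta s}\PP(L_\rho\geq w+s)
 \geq\frac{e^{\theta c_0\ell/3}}{M\ell+1}\geq e^{c\ell}.
\]
In particular, $s>0$. Because $L^\circ\geq L_\rho$, every $y<w$ satisfies $e^{-c\ell}e^{\theta s}\PP(L^\circ>y+s)\geq1$. This proves the remaining case.
\end{proof}

\subsection{Finite-Window Error Bound}

The next result needs neither stability nor a Markov structure.

\begin{theorem}[Finite-Window Error Bound]
\label{thm:error}
Suppose that, given a sigma-field $\mathcal E$, the arrival gaps are fixed nonnegative integers and the transmission times are independent with regular laws. For every $\theta>0$ there is $c=c(\theta,M,\kappa)>0$ such that
\begin{equation}
 0\leq B_k(d)-p_N(d)\leq4n^4e^{-ck}\sum_{s=0}^\infty e^{\theta s}p_N(d+s)
 \label{eq:error}
\end{equation}
for all $N,H,d$ and every level $k$ with $4n^4e^{-ck}\leq1$.
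\end{theorem}

\begin{proof}
Both sides are linear in the underlying law, so we may condition on $\mathcal E$. Take $c$ from Lemma~\ref{lem:bubble} and reduce it so that $c\leq1/\ell_0$. The hypothesis then gives $k\geq\ell_0$. We may assume $n\geq2$, since otherwise there is only one path.

Let $\pi\neq\Gamma(o,f)$ be $k$-admissible, and set $t_0=0$. If $\pi[t_{j-1},n]$ is a geodesic, stop. Otherwise, let $t_j$ be the first $t$ for which $\pi[t_{j-1},t]$ is not a geodesic. Let $r_j$ be the last $r$ for which $\pi[r,t_j]$ is not a geodesic. Put $u_j=\pi_{r_j}$ and $v_j=\pi_{t_j}$. This produces a chain
\begin{equation}
 o=v_0\leq u_1\leq v_1\leq\cdots\leq u_m\leq v_m\leq u_{m+1}=f,
 \qquad m\geq1,
 \label{eq:defects}
\end{equation}
and $\pi$ is a geodesic between each $v_j$ and $u_{j+1}$.

Consider the stretch $\pi[r_j,t_j]$. By admissibility, it has more than $k$ steps. Removing its first or its last step leaves a geodesic. If it shared an interior site $x$ with $\Gamma(u_j,v_j)$, both paths would equal $\Gamma(u_j,x)$ followed by $\Gamma(x,v_j)$, which is impossible. The two paths therefore meet only at their endpoints, and the stretch has weight at most $K(u_j,v_j)$.

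The endpoints and the weights also determine the stretch. Its first step is the one that $\Gamma(u_j,v_j)$ does not take, and its remainder is a geodesic. Thus distinct paths give distinct chains, and
\begin{equation}
 B_k(d)-p_N(d)\leq\sum_{m\geq1}\sum_{(u_j,v_j)}
 \PP\Bigl(\sum_{j=0}^mL(v_j,u_{j+1})+\sum_{j=1}^mK(u_j,v_j)>d+T_N\Bigr).
 \label{eq:expansion}
\end{equation}
The inner sum is over chains \eqref{eq:defects} for which each $v_j$, $j\geq1$, exceeds $u_j$ in both coordinates and $|v_j-u_j|_1>k$.

For a fixed chain, the random summands are independent. Condition on all but one $K(u_j,v_j)$ and apply Lemma~\ref{lem:bubble}. Doing this for $j=1,\ldots,m$ bounds the probability in \eqref{eq:expansion} by $e^{-ckm}$ times a sum of $2^m$ terms of the form
\[
 e^{\theta s}\,\PP\Bigl(\sum_{j=0}^mL(v_j,u_{j+1})+\sum_{j=1}^mL(u_j,v_j)>d+s+T_N\Bigr),
 \qquad s\geq0.
\]
By \eqref{eq:lpp} and \eqref{eq:chain}, each is at most $e^{\theta s}p_N(d+s)$, and hence at most the series in \eqref{eq:error}. The grid has at most $n^2$ sites, so there are at most $n^{4m}$ chains. The estimate $\sum_{m\geq1}(2n^4e^{-ck})^m\leq4n^4e^{-ck}$ completes the proof.
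\end{proof}

\section{Certification of Stationary Packet Delay}
\label{sec:certify}

\subsection{Horizon Selection and Tail Decay}

Two estimates turn \eqref{eq:error} into a stationary relative-error guarantee. The first selects the horizon. The second compares neighboring values of the true tail, which controls the series in \eqref{eq:error}. They are proved in Appendices~\ref{app:horizon} and~\ref{app:decay}.

\begin{lemma}[Horizon and Range of the Tail]
\label{lem:horizon}
Under (A1)--(A3), there is $A=A(M,\kappa)\geq1$ such that, for all $N\geq1$ and $d\geq0$,
\begin{itemize}
\item[(a)] $p_N(d)\leq p(d)\leq p_N(d)+e^{AH-N/A}$;
\item[(b)] $p(d)\leq e^{AH-d/A}$;
\item[(c)] either $p(d)=0$ or $p(d)\geq e^{-A(H+d)}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Uniform Decay of a Rare Tail]
\label{lem:decay}
Under (A1) and (A2), for every $\eta>0$ there is a positive integer $\Delta=\Delta(\eta,M,\kappa)$ such that, for $d\geq0$,
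\[
 p_N(d)\leq e^{-\eta n}
 \quad\Longrightarrow\quad
 p_N(d+\Delta)\leq\tfrac12p_N(d).
\]
\end{lemma}

\subsection{Polynomial-Time Certification}

\begin{theorem}[Deterministic Polynomial-Time Certification]
\label{thm:main}
Fix $M$, $\kappa$, and $\eta>0$. There are a constant $C$ and a deterministic algorithm with the following property. Given a tandem with rational parameters satisfying (A1)--(A3), an integer $d\geq0$, and a rational $\varepsilon\in(0,1]$, it returns a number $U(d)\geq p(d)$, and
\begin{equation}
 p(d)\leq e^{-\eta H}
 \quad\Longrightarrow\quad
 U(d)\leq(1+\varepsilon)p(d).
 \label{eq:main}
\end{equation}
It uses at most $(2(H+d)/\varepsilon)^C$ arithmetic operations on numbers of polynomial bit length.
\end{theorem}

\begin{proof}
Set $N=\lceil A(2AH+Ad+\log(4/\varepsilon))\rceil$. Let $k$ be the least power of two that is at least $C_1\log(2(H+d)/\varepsilon)$, where $C_1$ is a large constant. The algorithm returns
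\[
 U(d)=(1+\varepsilon/3)B_k(d).
\]
Proposition~\ref{prop:compute} gives the cost.

If $p(d)>0$, parts (a) and (c) of Lemma~\ref{lem:horizon} give $p(d)-p_N(d)\leq\varepsilon p(d)/4$. Hence $p(d)\leq(1+\varepsilon/3)p_N(d)\leq U(d)$ by Proposition~\ref{prop:monotone}. Validity is immediate if $p(d)=0$.

Now suppose that $p(d)\leq e^{-\eta H}$. Since $(1+\varepsilon/3)(1+\varepsilon/2)\leq1+\varepsilon$, it suffices to prove
\begin{equation}
 B_k(d)\leq(1+\varepsilon/2)p_N(d).
 \label{eq:enough}
\end{equation}
If $\log(4/\varepsilon)>H+d$, then $n=O(\log(4/\varepsilon))$. For large $C_1$ we have $k\geq n$, and $B_k(d)=p_N(d)$.

Otherwise, $n=O(H+d)$. Lemma~\ref{lem:horizon}(b) then gives
\[
 p_N(d)\leq\exp\bigl(-\max\{\eta H,\;d/A-AH\}\bigr)\leq e^{-\eta'n}
\]
for some $\eta'=\eta'(\eta,M,\kappa)>0$. Iterating Lemma~\ref{lem:decay} with $\eta'$ yields $p_N(d+s)\leq2^{1-s/\Delta}p_N(d)$ for all $s\geq0$. Apply Theorem~\ref{thm:error} with $\theta=(\log2)/(2\Delta)$. For large $C_1$, its hypothesis holds and
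\[
 B_k(d)\leq\Bigl(1+\frac{8n^4e^{-ck}}{1-e^{-\theta}}\Bigr)p_N(d)
 \leq(1+\varepsilon/2)p_N(d).
\]
This is \eqref{eq:enough}.
\end{proof}

The output can verify its own accuracy. If $U(d)\leq e^{-\eta H}$, then the premise of \eqref{eq:main} holds, so $p(d)\in[U(d)/(1+\varepsilon),U(d)]$. Moreover, when $0<p(d)\leq e^{-\eta H}$, Lemma~\ref{lem:horizon}(b) gives $H+d=O(\log(1/p(d)))$. The cost is then polynomial in $\log(1/p(d))$ and $1/\varepsilon$.

To interpret the rare-event condition, suppose that all gaps and transmission times are independent. Changing the weights on one antidiagonal changes $D_N$ by at most $2M$. The bounded-differences inequality~\cite[Ch.~6]{blm} gives $\PP(D_N>\EE[D_N]+t)\leq e^{-t^2/(2M^2n)}$. Taking $N=\lceil A(A+1)H\rceil$ in Lemma~\ref{lem:horizon}(a), we obtain
\[
 p(d)\leq e^{-c\tau^2H}+e^{-H}
 \qquad\text{for }d\geq\EE[D]+\tau H.
\]
On long routes of this kind, Theorem~\ref{thm:main} therefore covers every deadline with a fixed per-hop margin $\tau>0$ over the mean.

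\begin{corollary}[Certified Deadlines with Constant Excess]
\label{cor:quantile}
Fix $M,\kappa,\eta$ and assume (A1)--(A3). For a target $0<\delta\leq e^{-\eta H}$, let $d^*=\min\{d\geq0:p(d)\leq\delta\}$. A deadline $\widehat d$ with
\[
 d^*\leq\widehat d\leq d^*+C
\]
can be computed deterministically in $(2+\log(1/\delta))^C$ arithmetic operations, where $C=C(\eta,M,\kappa)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=1$ to $d=0,1,\ldots$, and stop at the first $\widehat d$ with $U(\widehat d)\leq\delta$. Validity gives $\widehat d\geq d^*$.

For the upper bound, take $N=\lceil A(AH+\log(4/\delta))\rceil$, so that $n=O(\log(1/\delta))$. Then $p_N(d^*)\leq\delta\leq e^{-\eta'n}$ for a constant $\eta'>0$. Lemmas~\ref{lem:decay} and~\ref{lem:horizon}(a) give $p(d^*+2\Delta)\leq\delta/4+\delta/4$. By \eqref{eq:main}, $U(d^*+2\Delta)\leq\delta$. Finally, $d^*=O(\log(1/\delta))$ by Lemma~\ref{lem:horizon}(b), which bounds the cost.
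\end{proof}

\subsection{Necessity of Logarithmic Windows}

The order $\log H$ cannot be reduced for this hierarchy, even with identical independent hops.

\begin{proposition}[Lower Bound on the Window Size]
\label{prop:lower}
Let all chains have one state, let $g=2$, and let the transmission times be uniform on $\{1,2\}$. Then (A1)--(A3) hold with $M=2$ and $\kappa=1/2$. For $d=2H-1$, we have $0<p(d)\leq(7/8)^{H/2}$ and
\begin{equation}
 B_k(d)\geq\Bigl\lfloor\frac{H-1}{2k+1}\Bigr\rfloor2^{-8k-4}p_{N-2}(d),
 \qquad k\geq1,\ N\geq3.
 \label{eq:lower}
\end{equation}
\end{proposition}

\begin{proof}
The assumptions are immediate. Call a site \emph{open} if its weight is $2$, and \emph{closed} otherwise. A path is late exactly when all its sites are open, so $p(d)>0$. Its last $H$ sites lie above row $0$. Applying the two-step count preceding \eqref{eq:twostep} backward from $f$ gives $p(d)\leq\frac12(7/8)^{\lfloor(H-1)/2\rfloor}\leq(7/8)^{H/2}$.

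Write $x\to y$ if some path from $x$ to $y$ is open after its first site. Put $r=2k$ and $f'=f-(2,r)$. For $u\leq f'$ in a row $h\geq2$, put $v=u+(2,r)$. Let $G_u$ be the event that:
\begin{itemize}
\item the boundary sites of $[u,v]$ other than $u$ are open, and its interior sites are closed;
\item the sites $u+(1,-1)$, $u+(2,-1)$, and $u+(3,t)$ for $0\leq t<r$ are closed whenever they belong to the grid.
\end{itemize}
Then $\PP(G_u)\geq2^{-4r-4}$. The events $G_u$, $\{o\to u\}$, and $\{v\to f\}$ are independent. When all three occur, form $\pi^u$ from $\Gamma(o,u)$, two horizontal steps, $r$ vertical steps, and $\Gamma(v,f)$. This path is late.

It is also $k$-admissible. A subpath of at most $2k$ steps cannot contain both $u$ and $v$. If it lies in neither outer geodesic, it therefore has an endpoint strictly between $u$ and $v$. From that endpoint, the closed sites force every open path to follow $\pi^u$ backward to $u$ and forward to $v$. The geodesic with the same endpoints is open, so it follows this portion. It agrees with the remainder because subpaths of geodesics are geodesics.

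The portion of $\pi^u$ from $u$ to $v$ is not a geodesic, since backtracking from $v$ prefers the open upper boundary. Restrict $u$ to the rows $2,2+(r+1),\ldots$ not exceeding $H-r$. There are $\lfloor(H-1)/(r+1)\rfloor$ such rows. The resulting paths are distinct. Within one row, $u$ is determined by where $\pi^u$ leaves that row. If $u'$ lies in a higher chosen row and $\pi^u=\pi^{u'}$, then the portion from $u$ to $v$ would be a subpath of $\Gamma(o,u')$, a contradiction.

For each chosen row, translation invariance and a union bound give
\[
 \sum_u\PP(o\to u)\PP(v\to f)
 =\sum_u\PP(o\to u)\PP(u\to f')
 \geq\PP(o\to f')\geq p_{N-2}(d).
\]
The last inequality follows by deleting the first $r$ hops from a late path. Summing over the chosen rows proves \eqref{eq:lower}.
\end{proof}

By Lemma~\ref{lem:horizon}, $p_{N-2}(d)\geq p(d)/2$ in this example once $N$ exceeds a constant multiple of $H$. A bounded ratio $B_k(d)/p(d)$ then requires $k=\Omega(\log H)$.

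\section{Conclusion}
\label{sec:conclusion}

Restricting the union bound to locally longest paths gives a monotone hierarchy of end-to-end packet-delay bounds. Under (A1)--(A3), and for violation probabilities at most $e^{-\eta H}$, a logarithmic window achieves any prescribed relative error in deterministic polynomial time. The certified deadline then exceeds the true quantile by an amount that does not grow with the route. For this class of tandems and targets, this answers the tractability question raised in~\cite{fan}.

The constants from Lemma~\ref{lem:gap} deteriorate rapidly as $\theta$ decreases, so the proof does not supply a practical window size. The bounds remain valid at every window size. We have not proved a relative-error guarantee at deadlines near the mean. Cross traffic, unbounded transmission times, and fading states that evolve in clock time are also outside the model. In the last case, the weight of a site depends on when a path reaches it, and the decomposition into independent pieces needs a replacement.

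\appendices
\section{Horizon and Range of the Tail}
\label{app:horizon}

We prove Lemma~\ref{lem:horizon}. Each assertion remains true when $A$ is increased.

\subsection{Truncation and upper bound}

If $D_N\leq d<D$, some late path in a larger grid leaves row $0$ exactly $j\geq N$ columns before the tagged packet. There are $\binom{j+H-1}{H-1}$ possibilities for its subsequent course. The $H$ sites entered vertically contribute at most $MH$. Its score is therefore at most
\[
 MH+\sum_iX_i,\qquad X_i=\sigma_{i,h_i}-g(Z_i),
\]
where $i$ runs over the last $j$ columns and $h_i$ is the row in which the path enters column $i$. We have $|X_i|\leq M$ and $\EE[X_i]\leq-\kappa$.

Fix the path. Since $h_i$ is nondecreasing, $(Z_i,J_{i,h_i})$ is a time-inhomogeneous Markov chain with all transition probabilities at least $\kappa^2$. Each step contracts total variation by a factor of at most $1-\kappa^2$. Reveal the triples $(Z_i,J_{i,h_i},\sigma_{i,h_i})$ in order. The Doob martingale of $\sum_iX_i$ then has increments bounded by $2M\sum_{t\geq0}(1-\kappa^2)^t=2M/\kappa^2$.

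Azuma's inequality~\cite{azuma} bounds the probability of a deviation $t$ after $j$ increments of size at most $b$ by $e^{-t^2/(2jb^2)}$. Hence
\[
 \PP\Bigl(\sum_iX_i\geq-\kappa j/2\Bigr)\leq e^{-\lambda j},
 \qquad\lambda=\frac{\kappa^6}{32M^2}.
\]
The negative binomial series gives $\binom{j+H-1}{H-1}\leq e^{\lambda j/2}(1-e^{-\lambda/2})^{-H}$. For $N\geq2MH/\kappa$, summing over $j\geq N$ yields
\[
 p(d)-p_N(d)\leq e^{-\lambda N/2}(1-e^{-\lambda/2})^{-H-1}.
\]
This proves (a) for large $A$. For smaller $N$, the remainder in (a) is at least one once $A^2\geq2M/\kappa$.

Since $D_N\leq M(N+H-1)$, taking $N=\lfloor d/M\rfloor-H+1$ gives $p_N(d)=0$ whenever $d\geq MH$. Part (b) follows from (a) after increasing $A$. For $d<MH$, it is trivial once $A^2\geq M$.

\subsection{Lower bound}

Suppose that $p(d)>0$, and take a late path in a configuration of positive probability. Raise every transmission time on it to the largest value allowed by its states. Discard the columns before it leaves row $0$.

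The first column contributes a nonnegative amount to the score. Each later column contributes its transmission times on the path minus its arrival gap. At most $H-1$ later columns contain two or more path sites, and each of them contributes at least $-M$.

Deleting a later column that contains only one path site leaves a valid path. Delete all such columns with nonpositive contribution. If more than $d+1+MH$ such columns remain, keep only that many. The score still exceeds $d$, and the path now has $O(H+d)$ columns and sites. By (A1) and (A2), prescribing its source states, link states, and transmission times has probability at least $\kappa^{O(H+d)}$. This proves (c).

\section{Uniform Decay of a Rare Tail}
\label{app:decay}

We prove Lemma~\ref{lem:decay} by resampling one small group of variables.

\subsection{Entropy reduction}

Generate the model from independent uniform variables on $[0,1]$. Use one per packet for its source state, and two per site above row $0$ for its link state and transmission time. By (A2), we can arrange that a link variable in $[0,\kappa]$ produces a fixed state, whatever the preceding state. Call such a site a \emph{reset}.

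Let $m$ be a large perfect square, to be chosen in terms of $\eta$ and $\kappa$, and set $\Delta=Mm(m+1)$. Put $\mathcal A=\{D_N>d+\Delta\}$. We may assume that $\PP(\mathcal A)=e^{-I}>0$. Then $I\geq\eta n$, and $n\geq m$ because $D_N\leq Mn$. Let $\nu=\PP(\cdot\mid\mathcal A)$.

Divide the source variables into groups of $m$ consecutive packets. Define the \emph{level} of $(i,h)$ as $i-1+h$, and divide the site variables into strips with levels in $((a-1)m,am]$. The last group of each kind may be shorter. There are at most $2n/m$ groups of each kind, and so $G\leq4n/m$ in total. For a group $a$, let $q_a$ and $q'_a$ be the conditional probabilities of $\mathcal A$ and $\{D_N>d\}$, respectively, given all other groups.

For independent coordinates, subadditivity of entropy~\cite[Ch.~4]{blm}, applied to $\mathbf1_{\mathcal A}$, states that
\[
 \PP(\mathcal A)\log\frac1{\PP(\mathcal A)}\leq\sum_a\EE\Bigl[q_a\log\frac1{q_a}\Bigr].
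\]
Equivalently, $I\leq\sum_a\EE_\nu[\log(1/q_a)]$. Conditioning on the other groups also gives $\EE_\nu[q'_a/q_a]\leq p_N(d)/\PP(\mathcal A)$. By Jensen's inequality,
\begin{equation}
 G\log\frac{p_N(d)}{p_N(d+\Delta)}
 \geq I-\EE_\nu\Bigl[\sum_a\log\frac1{q'_a}\Bigr].
 \label{eq:entropy}
\end{equation}
To bound the last sum, fix an outcome in $\mathcal A$ and let $\pi=\Gamma(o,f)$. The event $\{D_N>d\}$ survives any resampling that lowers the score of $\pi$ by at most $\Delta$.

\subsection{Resampling a source group}

Suppose that $\pi$ has at most $m^2$ sites other than $o$ in the columns of the group. With probability at least $\kappa$, resampling reproduces the last source state in the group. All source states outside the group are then unchanged, and the score falls by at most $Mm^2+Mm=\Delta$. Hence $q'_a\geq\kappa$.

There are at most $n/m^2$ other source groups. For these, reproducing every state gives $q'_a\geq\kappa^m$. The source groups therefore contribute at most $(3n/m)\log(1/\kappa)$ to the sum in \eqref{eq:entropy}.

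\subsection{Resampling a strip}

Consider the strip ending at level $am$. Call a row $h\geq1$ \emph{exposed} if it has a site at that level, $\pi$ visits the row at a later level, and no reset lies in the row strictly between level $am$ and the first such visit. Let $Y_a$ be the number of exposed rows.

With probability at least $\kappa^{Y_a}$, resampling reproduces the link state at level $am$ in every exposed row. All weights on $\pi$ outside the strip are then unchanged. The path has at most $m$ sites inside the strip, so $q'_a\geq\kappa^{Y_a}$.

Let $\lambda_h$ be the level at which $\pi$ enters row $h$. Let $r_h$ count the consecutive sites without a reset immediately to the left of this entry. For each strip, at most $\sqrt m$ exposed rows have $\lambda_h\leq am+\sqrt m$, since $\pi$ visits each of them at a level in $(am,am+\sqrt m]$. Every other exposed row satisfies
\[
 \sqrt m\leq\lambda_h-1-am\leq r_h.
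\]
For a given row, this holds for no $a$ if $r_h<\sqrt m$, and otherwise for at most $r_h/m+1\leq2r_h/\sqrt m$ values of $a$. Let $R$ be the maximum of $\sum_hr_h$ over all paths from $o$ to $f$. We have shown that
\[
 \sum_aY_a\leq\frac{2(n+R)}{\sqrt m}.
\]

For a fixed path, the $r_h$ are independent under $\PP$, with $\PP(r_h\geq t)\leq(1-\kappa)^t$. Hence $\EE[e^{\kappa r_h/2}]\leq\kappa/(1-e^{-\kappa/2})\leq3$. Summing over at most $2^n$ paths gives $\EE[e^{\kappa R/2}]\leq2^n3^H\leq e^{2n}$. Jensen's inequality under $\nu$ now yields
\[
 \EE_\nu[R]\leq\frac2\kappa\log\EE_\nu[e^{\kappa R/2}]\leq\frac2\kappa(2n+I).
\]

Combining both kinds of groups, the expectation in \eqref{eq:entropy} is at most $C_\kappa(n+I)/\sqrt m$, where $C_\kappa$ depends only on $\kappa$. Since $n\leq I/\eta$, we can choose $m$ so that this is at most $I/2$ and $\eta m\geq8\log2$. Then
\[
 \log\frac{p_N(d)}{p_N(d+\Delta)}\geq\frac I{2G}\geq\frac{\eta m}8\geq\log2,
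\]
which proves Lemma~\ref{lem:decay}.

\end{document}
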